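# Limits of Proportional Fairness with Multi-Channel Users in Spatial Random Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study proportionally fair attempt probabilities in slotted-ALOHA networks of $N$ users on arbitrary interference graphs of degree at most $\Delta$. Each user transmits simultaneously on a given set of $M$ out of $K$ channels. For $M=1$, Cohen, Nedić and Srikant showed that a user finds its optimal probability by counting neighbors, and they left $M\ge2$ open. We show that for every $2\le M<K$, the worst-case loss in geometric-mean rate is a power of $\Delta$. This holds for all distributed algorithms with $o(\log N)$ rounds and, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, for all polynomial-time algorithms. We also give an algorithm that uses a common random number and $O(\log\Delta/\log\log\Delta)$ rounds, which is the optimal order for its guarantee. Up to an arbitrarily small constant, its exponent is optimal for $M=2$, where it equals $\frac12-1/\binom K2$, and in the limit $K\to\infty$, where it equals $1-1/M$. Without common randomness, and with rates that may differ by a power of $\Delta$, no $o(\log N)$-round algorithm improves on the trivial exponent $1$.

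***Index Terms—*** Slotted-ALOHA, proportional fairness, local algorithms, lower bounds, vertex cover.

## I. Introduction

Radios in shared spectrum often transmit on several channels at once. A central attraction of random access is that fair operating points can be computed from local information. We ask whether this property survives multi-channel transmission.

We use the model of Cohen, Nedić and Srikant [1]. There are $N$ users and $K$ collision channels, and each user interferes with at most $\Delta$ neighbors. In each slot, user $n$ transmits with probability $p_n$ on all of its $M$ channels. It succeeds on those channels that no neighbor uses in that slot. Proportional fairness asks for the largest sum of log-rates, or equivalently the largest geometric-mean rate.

### A. Local Rules for Proportional Fairness

For $M=1$ and any channel allocation, the optimal attempt probability is $1/(1+D)$, where $D$ is the number of neighbors on the user's channel [1, Theorem 5]. The cooperative algorithm of [1] rests on this formula, which replaces a continuous variable by a short list of candidates. A tractable optimal solution for $M\ge2$ is posed as an open question in [1, footnote 2].

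Choosing the channels is a coloring-type problem already for $M=1$. We therefore concentrate on the part that is easy for $M=1$: the allocation is given, and only the attempt probabilities are sought. A counting rule also solves this problem for $M=K$, so the cases of interest are $2\le M<K$.

### B. Main Results

We say that an algorithm has *exponent* $x$ if, in the worst case, its expected log-rate per user falls short of the optimum by $x\log\Delta$. This corresponds to a factor $\Delta^x$ in geometric-mean rate. In this overview $K$ and $M$ are fixed, $\Delta$ is large, and exponents are given up to an arbitrarily small constant. The rule $p_n=1/(\Delta+1)$ needs no communication and has exponent $1$. Let $Q=\binom KM$.

First, we give algorithms. (i) With a common random number, $O(\log\Delta/\log\log\Delta)$ rounds suffice for exponent $1-1/M$, and for exponent $1/2-1/Q$ when $M=2$. The rates are arbitrary, and the same exponents are attainable in polynomial time (Theorem 1). (ii) With equal rates and a common random number, one round suffices for exponent $1-1/Q$ (Proposition 1).

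Second, we prove lower bounds for every $2\le M<K$.

(i) With $o(\log\Delta/\log\log\Delta)$ rounds, the exponent is at least $1-1/Q$, even for equal rates. In that case the one-round rule cannot be improved (Theorem 2).

(ii) With $o(\log N)$ rounds, the exponent is at least
$$\max\Big\{\frac12-\frac1Q,\ \ 1-\frac1M-\frac{M-1}{K-M+1}\Big\}\ \ge\ \frac16,$$
even for equal rates. The same holds for polynomial-time algorithms if the Unique Games Conjecture (UGC) is true and $\mathrm P\neq\mathrm{NP}$ (Theorem 3). This matches our algorithm for $M=2$ and every $K$, and for every $M$ as $K\to\infty$. A gap remains for $M\ge3$ and finite $K$.

(iii) If there is no common random number and rates may differ by a power of $\Delta$, then the exponent of every $o(\log N)$-round algorithm is at least $1$ (Theorem 4).

(iv) If $K\ge2M$ and zero rates are allowed, these bounds persist, with $K-M+1$ in place of $Q$, when the given allocation is *globally optimal* (Proposition 2). Thus even a perfect solution to channel selection would not make the problem of [1] tractable.

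### C. Related Work

**Proportional Fairness in Random Access.** Local optimal rules are known for a single channel [2], [3] and for one channel per radio [1], [4]. Convex formulations exist for a multi-interface model with separate transmission probabilities for each channel [5]. Here one probability governs all channels of a user. Nonconvexity was observed for coded random access in [6], and NP-hardness is known for multi-tone power control [7]. We know of no earlier approximation guarantee or lower bound for the present problem.

**Covering Problems.** We show that the problem behaves like hypergraph vertex cover on a logarithmic scale. Our threshold rounding follows work on submodular covering and allocation [8], [9]. For $M=2$ we adapt Hochbaum's idea of sparing one color class [10]. The computational lower bound starts from the hardness results of [11], [12].

**Local Algorithms.** Our linear-program solver combines the bid-raising method of [13] with the multiplicative weights of [14]. Theorem 2 uses the graphs of Kuhn, Moscibroda and Wattenhofer [15], [16]. Their argument forces an error on half of the vertices, whereas our exact exponent requires almost all, which we obtain through a product with an expander. Theorem 3 compares locally identical graphs in the manner of [17]. Theorem 4 adapts the interpolation argument of Göös and Suomela [18]. Shared randomness is known to help in other local problems [19].

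Section II fixes the model. Sections III and IV contain the upper and lower bounds. Section V evaluates the exponents, and Section VI lists open cases. The longer proofs are in the Appendix.

## II. Network Model

The interference graph is undirected, and its degrees are at most a known bound $\Delta\ge4$. User $n$ has neighbor set $\mathcal I_n$, a given set $k_n$ of $M$ channels, and collision-free rates $u_n(k)\ge0$. Let $\mathcal I_n(k)=\{i\in\mathcal I_n:k\in k_i\}$. For $p\in[0,1]^N$, the rate of user $n$ is
$$R_n(p)=p_n\sum_{k\in k_n}u_n(k)\prod_{i\in\mathcal I_n(k)}(1-p_i).\tag{1}$$
Logarithms are to base $2$. Let $\Phi(p)=\sum_n\log R_n(p)$ and $\Phi^*=\max_p\Phi(p)$. The *loss* of $p$ is
$$\ell(p)=\frac{\Phi^*-\Phi(p)}N,$$
so $2^{\ell(p)}$ is the ratio of the optimal geometric-mean rate to the achieved one.

Every user has a positive rate on some channel of $k_n$. Scaling $u_n$ does not affect the loss, so we normalize $\max_{k\in k_n}u_n(k)=1$. Then $R_n\le Mp_n$. The network has *equal rates* if $u_n(k)=1$ for all $n$ and $k\in k_n$.

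Write $\Lambda=\log(1+\Delta)$. The rule $p_n=1/(\Delta+1)$ gives $R_n\ge1/(e(\Delta+1))$, and hence $\ell\le\Lambda+\log(eM)$.

**Definition 1.** In a *$T$-round algorithm*, $p_n$ is a function of $N,\Delta,K,M$ and the rooted ball of radius $T$ around $n$. Each user in the ball is labeled by its channel set, its rates and an independent private random string. An algorithm with a *common coin* may also use one random string seen by all users.

Message size and computation are unrestricted, and the private strings can serve as identifiers. The definition covers any protocol in which users sense the channels and exchange packets with their neighbors for $T$ slots.

## III. Approximating Proportional Fairness: Upper Bounds

### A. Target-Channel Formulation

A *target profile* $a$ selects one channel $a_n\in k_n$ for each user. Users still transmit on all their channels. The targets only determine which transmissions are protected. Let $c_n(k)=-\log u_n(k)\in[0,\infty]$ and
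$$D_i(a)=|\{n\in\mathcal I_i:a_n\in k_i\}|,\qquad C(a)=\sum_nc_n(a_n)+\sum_i\log(1+D_i(a)).$$
Let $C^*=\min_aC(a)$ and $p^a_i=1/(1+D_i(a))$. Targeting channels of rate $1$ shows that $C^*\le N\Lambda$.

**Lemma 1.** *For every $a$ we have $\Phi(p^a)\ge-C(a)-2N$. Moreover, $\Phi^*\le-C^*+N\log M$. Hence*
$$\ell(p^a)\le\frac{C(a)-C^*}N+\log M+2.\tag{2}$$

*Proof.* Keeping only the term $k=a_n$ in (1) turns $\Phi$ into
$$\Phi_a(p)=-\sum_nc_n(a_n)+\sum_i\big[\log p_i+D_i(a)\log(1-p_i)\big].$$
We have $\Phi_a\le\Phi\le\max_{a'}\Phi_{a'}+N\log M$. With $D=D_i(a)$, the $i$th bracket is maximized at $p_i^a$. Its value there is $-\log(1+D)-D\log(1+1/D)$, and $0\le D\log(1+1/D)<2$. (For $D=0$ this last term is read as $0$.) ∎

**Proposition 1.** *For equal rates, a one-round algorithm with a common coin achieves $\mathbb E\ell\le(1-1/Q)\Lambda+\log M+2$.*

*Proof.* The coin selects a uniformly random $M$-set $\tau$ of channels. User $n$ targets the first channel of $k_n\setminus\tau$, or of $k_n$ if $k_n=\tau$. After one round, each user $i$ can compute $p^a_i$.

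If $k_i=\tau$, then $D_i(a)$ counts only the neighbors with $k_n=k_i$, and these are counted under every profile. Otherwise $\log(1+D_i(a))\le\Lambda$. Hence $\mathbb EC(a)\le C^*+(1-1/Q)N\Lambda$, and (2) applies. ∎

### B. A Covering Relaxation

Let $J=\lceil\log\Delta\rceil$ and $k_n^+=\{k\in k_n:u_n(k)>0\}$. For $0\le j\le J$, introduce the following nonnegative variables:

- $x_{ij}$, of weight $1$, for each user $i$;
- $z_{nij}$, of weight $2^{-j}$, for each $i$ and $n\in\mathcal I_i$;
- $y_{nk}$, of weight $1+\lceil c_n(k)\rceil$, for each $n$ and $k\in k_n^+$.

The *tests* of a pair $(n,k)$ are the set $\{y_{nk}\}$ and the sets $\{x_{ij},z_{nij}\}$ with $i\in\mathcal I_n(k)$ and $0\le j\le J$. For each user $n$ and each choice of one test for every $k\in k_n^+$, we require that the variables in the union of the chosen tests sum to at least $1$. The *covering program* minimizes the weighted sum of the variables under these constraints.

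Given a feasible solution, let $s'_{nk}$ be the smallest sum over a test of $(n,k)$, with $s'_{nk}=0$ for $k\notin k_n^+$. Feasibility gives $\sum_ks'_{nk}\ge1$. Define $s_{nk}=s'_{nk}/\sum_{k'}s'_{nk'}$. For neighbors $n$ and $i$, let
$$m_{ni}=\begin{cases}1,&k_n=k_i,\\ \max_{k\in k_n\cap k_i}s_{nk},&\text{otherwise,}\end{cases}$$
where an empty maximum is $0$. Finally, let
$$\tilde D_i(t)=|\{n\in\mathcal I_i:m_{ni}>t\}|,\qquad F_i(t)=\log(1+\tilde D_i(t)).$$

**Lemma 2.** *The optimum of the covering program is at most $C^*+5N$. Every feasible solution of weight $W$ satisfies*
$$\sum_n\sum_{k\in k_n^+}c_n(k)s_{nk}+\sum_i\int_0^1F_i(t)\,dt\le W.\tag{3}$$

*Proof.* Let $h(D)=\sum_{j=0}^J\min(1,2^{-j}D)$. For an integer $1\le D\le\Delta$, exactly $\lfloor\log D\rfloor+1$ terms equal $1$, and the others sum to less than $2$. Thus
$$\log(1+D)\le h(D)\le\log(1+D)+3,$$
and this also holds for $D=0$.

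Take an optimal profile $a$ and set $y_{na_n}=1$. For each $(i,j)$, set $x_{ij}=1$ if $D_i(a)\ge2^j$. Otherwise set $z_{nij}=1$ for the $D_i(a)$ neighbors with $a_n\in k_i$. All other variables are $0$. Every test of $(n,a_n)$ contains a $1$, so the solution is feasible. Its weight is at most $\sum_n(c_n(a_n)+2)+\sum_ih(D_i(a))\le C^*+5N$.

For (3), note that $s_{nk}\le y_{nk}$ and $m_{ni}\le x_{ij}+z_{nij}$. When $k_n=k_i$, the latter follows by choosing the test $\{x_{ij},z_{nij}\}$ for every channel. Now
$$\min(1,2^{-j}\tilde D_i(t))\le\mathbf 1[t<x_{ij}]+2^{-j}\sum_{n\in\mathcal I_i}\mathbf 1[x_{ij}\le t<m_{ni}].$$
The right side integrates to at most $x_{ij}+2^{-j}\sum_nz_{nij}$. Sum over $i$ and $j$, and use $F_i\le h(\tilde D_i)$. ∎

**Lemma 3.** *Fix $f$ and $\varepsilon\in(0,1)$. Consider minimizing $\sum_vw_v\xi_v$, with $w_v>0$, subject to $\xi\ge0$ and constraints $\sum_{v\in e}\xi_v\ge1$. Suppose that $1\le|e|\le f$ and that each variable occurs in at most $\Gamma$ constraints. Then a $(1+\varepsilon)$-approximate solution can be found deterministically in $O(\log\Gamma/\log\log\Gamma)$ rounds of communication between variables and their constraints.*

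*Proof.* See Appendix A. ∎

### C. The Cover-and-Round Algorithm

Table I gives the algorithm. Ties are broken by channel index.

**TABLE I. Cover-and-Round Algorithm**

| Step | Action of user $n$ |
|---|---|
| 1 | Read from the common coin a uniform $\theta\in(0,1/M)$ and, if $M=2$, an independent uniform pair $\tau$ of channels. |
| 2 | Take part in solving the covering program within a factor $1+\varepsilon$, and compute $s_{nk}$ for $k\in k_n$. |
| 3 | If $M\ge3$, target the highest-rate channel with $s_{nk}>\theta$. |
| 4 | If $M=2$ and some $s_{nk}>1-\theta$, target that channel. If $M=2$ and there is no such channel, target the highest-rate channel of $k_n\setminus\tau$, or of $k_n$ if $k_n=\tau$. |
| 5 | Send the target $a_n$ to all neighbors and set $p_n=1/(1+D_n(a))$. |

Let $\bar\gamma=1/2-1/Q$ for $M=2$, and $\bar\gamma=1-1/M$ for $M\ge3$.

**Theorem 1.** *Fix $2\le M<K$ and $\varepsilon\in(0,1)$.*

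*(a) The algorithm of Table I uses $O(\log\Delta/\log\log\Delta)$ rounds and, for arbitrary rates, satisfies*
$$\mathbb E\ell\le(\bar\gamma+\varepsilon)\Lambda+\log M+12.$$

*(b) For equal rates, a deterministic algorithm with the same number of rounds satisfies $\ell\le(1-1/M+\varepsilon)\Lambda+\log M+12$.*

*(c) For arbitrary rates, a deterministic centralized polynomial-time algorithm satisfies $\ell\le\bar\gamma\Lambda+\log M+12$.*

*Proof.* User $n$ stores its own constraints and the variables $x_{nj}$, $y_{nk}$ and $z_{nij}$. Its constraints involve only variables stored at $n$ or at a neighbor. Lemma 3 applies with $f=2M$ and $\Gamma=\Delta(\Delta(J+1)+1)^M$, which gives the round bound. By Lemma 2, the solution has weight
$$W\le(1+\varepsilon)(C^*+5N)\le C^*+\varepsilon N\Lambda+10N.$$
By (2) and (3), part (a) follows once we show that
$$\mathbb Ec_n(a_n)\le\sum_{k\in k_n^+}c_n(k)s_{nk},\qquad\mathbb E\log(1+D_i(a))\le\int_0^1F_i+\bar\gamma\Lambda.\tag{4}$$

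*Case $M\ge3$.* Step 3 is well defined because $\max_ks_{nk}\ge1/M$. Let $U$ be an initial segment of $k_n$ in order of decreasing rate. Then
$$\Pr(a_n\in U)=\min\big(1,M\max_{k\in U}s_{nk}\big)\ge\sum_{k\in U}s_{nk}.$$
This stochastic dominance gives the first inequality in (4). If $a_n\in k_i$, then $m_{ni}>\theta$. Hence $D_i(a)\le\tilde D_i(\theta)$, and since $0\le F_i\le\Lambda$,
$$\mathbb E\log(1+D_i(a))\le M\int_0^{1/M}F_i\le\int_0^1F_i+\Big(1-\frac1M\Big)\Lambda.\tag{5}$$

*Case $M=2$.* Let $k$ be the better channel of $n$, so $c_n(k)=0$. Let $k'$ be the other channel and $\sigma=s_{nk'}$. The second rule of Step 4 applies with probability $2\min(\sigma,1-\sigma)$. It selects $k'$ only if $\tau\cap k_n=\{k\}$, which has probability $(K-2)/Q\le1/2$. Thus
$$\Pr(a_n=k')\le(2\sigma-1)_++\min(\sigma,1-\sigma)=\sigma,$$
which gives the first inequality in (4).

Almost surely $s_{na_n}>\theta$ for all $n$, so $D_i(a)\le\tilde D_i(\theta)$. Suppose now that $k_i=\tau$ and $a_n\in k_i$. Then either $s_{na_n}>1-\theta$ or $k_n=k_i$, and in both cases $m_{ni}>1-\theta$. So $D_i(a)\le\tilde D_i(1-\theta)$ when $k_i=\tau$. Therefore
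$$\begin{aligned}\mathbb E\log(1+D_i(a))&\le2\Big(1-\frac1Q\Big)\int_0^{1/2}F_i+\frac2Q\int_{1/2}^1F_i\\&=\int_0^1F_i+\Big(1-\frac2Q\Big)\Big(\int_0^{1/2}F_i-\int_{1/2}^1F_i\Big).\end{aligned}$$
The last difference is at most $\Lambda/2$, which proves (4).

For (b), let each user target a channel with the largest $s_{nk}$. Then $D_i(a)\le\tilde D_i(t)$ for all $t<1/M$. So (5) holds without the expectation, and all $c_n(k)$ vanish.

For (c), solve the covering program exactly. It has polynomial size for fixed $M$. As $(\theta,\tau)$ varies, only polynomially many profiles $a$ arise, and we keep the one with the largest $\Phi(p^a)$. ∎

## IV. Limits of Local and Efficient Algorithms: Lower Bounds

Fix $2\le M<K$ and $\varepsilon>0$. In the proofs, $\delta\in(0,1/20)$ is small in terms of $\varepsilon$ and $K$, the bound $\Delta$ is large in terms of $\delta$ and $K$, and $\lambda=\log\Delta$. Each network below has degrees less than $\Delta$ and contains $N_0$ distinguished *vertex users*, with $N\le(1+\delta)N_0$. Put
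$$\psi(p)=-\frac{\Phi(p)}{N_0\lambda},\qquad\psi^*=\min_p\psi(p).$$
Then
$$\ell(p)\ge\frac{\lambda}{1+\delta}\big(\psi(p)-\psi^*\big).\tag{6}$$
It therefore suffices to bound $\mathbb E\psi-\psi^*$ from below by the claimed exponent minus $O(\delta)$.

We use three published results.

**Fact 1** (Ramanujan graphs [20] and the expander mixing lemma). *For each $\delta>0$ there are $d\ge3$, $c_0>0$ and arbitrarily large $d$-regular graphs $X$ of girth at least $c_0\log|X|$ with the following property. For any vertex sets $U,U'$ of size at least $\delta|X|$, not necessarily disjoint, some edge has one end in $U$ and the other in $U'$.*

**Fact 2** ([15]; [16, Sections 3–4]). *For integers $k\ge1$ and $\beta\ge2(k+1)$, there is a graph $Y$ of degree at most $\beta^{k+1}$ with an independent set $Y_0$ such that $|Y_0|\ge(1-(k+1)/\beta)|Y|$. Each $v\in Y_0$ has a neighbor $v'$ such that the rooted balls of radius $k-1$ around $v$ and $v'$ are isomorphic.*

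For a hypergraph $H$, let $\kappa(H)$ be the smallest fraction of the vertices that meets every edge.

**Fact 3** ([11], [12]). *Assuming UGC, for all $r\ge2$ and $\delta>0$ it is NP-hard to distinguish $r$-uniform hypergraphs with $\kappa\le1/r+\delta$ from those with $\kappa\ge1-\delta$.*

### A. Networks Built from Hypergraphs

An *$(r,q)$-palette* is a family of $q\ge r$ different $M$-sets of channels, called *colors*, in which any $r$ colors have a *connector*. A connector is an $M$-set inside the union of the $r$ colors that contains a *private* channel of each, that is, a channel lying in that color and in none of the other $r-1$. We fix one connector for each $r$-set of colors.

We use two kinds of palettes.

1. All $M$-sets form a $(2,Q)$-palette. The union of two colors has at least $M+1\ge3$ subsets of size $M$, and any of these other than the two colors is a connector.
2. Fix a set $Z$ of $M-1$ channels. The sets $\{k\}\cup Z$ with $k\notin Z$ form an $(r,K-M+1)$-palette for $2\le r\le\min(M,K-M+1)$. A connector consists of the $r$ channels outside $Z$ and $M-r$ channels of $Z$.

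Taking the maximum over these palettes, define
$$\gamma=\max\Big\{1-\frac1r-\frac{r-1}q\Big\}.\tag{7}$$
Then $\gamma\ge1/2-1/Q\ge1/6$. We have $\gamma=\bar\gamma$ for $M=2$, and $\gamma\to1-1/M$ as $K\to\infty$.

Let $H=(V,E)$ be an $r$-uniform hypergraph of degree at most $\Delta^\delta$. Set $A=\lceil\Delta^{1-2\delta}\rceil$ and $B=\lceil\Delta^{1-4\delta}\rceil$. The equal-rate network $\mathcal G(H)$ has two kinds of groups.

- For each vertex and each color there is a *vertex group* of $A$ users, whose channel set is that color.
- For each edge and each assignment of distinct colors to its vertices there is an *edge group* of $B$ users, whose channel set is the connector. These users are adjacent to all users of the corresponding $r$ vertex groups.

There are no other adjacencies. The network has $N_0=qA|V|$ vertex users and at most $q^r\Delta^\delta B|V|=O(\Delta^{-\delta})N_0$ edge users. Its degrees are $O(\Delta^{1-2\delta})$.

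Given $p$, call a vertex group *loud* if its mean attempt probability is at least $q\lambda/B$, and *quiet* otherwise. Let $S\subseteq V$ be the set of vertices with at least $r$ loud groups, and let $e(S)$ be the number of edges contained in $S$.

**Lemma 4.** *In $\mathcal G(H)$, every $p$ satisfies*
$$\psi(p)\ge1-\frac{r-1}q-\frac{|S|-e(S)}{|V|}-6\delta.\tag{8}$$
*Moreover,*
$$\kappa(H)-\frac{r-1}q-6\delta\le\psi^*\le\kappa(H)+2\delta.\tag{9}$$

*Proof.* Every user contributes at most $\log M$ to $\Phi$. By $R_n\le Mp_n$ and concavity of the logarithm, a quiet group contributes at most
$$A\log(Mq\lambda/B)\le A\log M-(1-5\delta)A\lambda.$$
The fraction of vertex groups that are quiet is at least $1-(r-1)/q-|S|/|V|$.

Since $1-p\le2^{-p}$, a loud group is silent in a slot with probability at most $2^{-Aq\lambda/B}$. For an edge inside $S$, greedily choose distinct colors so that all $r$ chosen groups are loud. Each channel of the connector is used by one of these groups. The corresponding edge users thus have rates at most $M2^{-Aq\lambda/B}$, and together they contribute at most $B\log M-qA\lambda$. Adding these bounds, and using $N\log M\le\delta N_0\lambda$, gives (8).

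The set $V\setminus S$, together with one vertex from each edge inside $S$, is a vertex cover. Hence (8) implies the left side of (9).

For the right side, take a minimum cover $U$. Each edge user picks a vertex of its edge that lies in $U$, and targets the private channel of that vertex's color. Vertex users choose targets arbitrarily. Then $D_i(a)=0$ in all groups of vertices outside $U$, so $C(a)\le(qA|U|+\delta N_0)\lambda$. Now apply Lemma 1 and $2N\le\delta N_0\lambda$. ∎

### B. Algorithms with Few Rounds

The first bound matches Proposition 1. Since $1-1/Q>\bar\gamma$, it also shows that the number of rounds in Theorem 1 has the optimal order.

**Theorem 2.** *There is $c>0$ such that, for all large $\Delta$, there are arbitrarily large equal-rate networks of degree at most $\Delta$ on which every algorithm with at most $c\log\Delta/\log\log\Delta$ rounds, even with a common coin, has*
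$$\mathbb E\ell\ge(1-1/Q-\varepsilon)\log\Delta.$$

*Proof.* See Appendix B. ∎

### C. Sublogarithmic Rounds and Polynomial Time

**Theorem 3.** *Let $\gamma$ be given by (7).*

*(a) There is $c>0$ such that, for all large $\Delta$, there are arbitrarily large equal-rate networks of degree at most $\Delta$ on which every algorithm with at most $c\log N$ rounds, even with a common coin, has $\mathbb E\ell\ge(\gamma-\varepsilon)\log\Delta$.*

*(b) Assuming UGC, it is NP-hard, given $\Delta$ and an equal-rate network of degree at most $\Delta$, to find $p$ with $\ell(p)\le(\gamma-\varepsilon)\log\Delta$.*

*Proof.* Assume $\varepsilon<\gamma$ and use a palette that attains (7).

(a) Take $X$ from Fact 1 and orient its edges along a linear order. Define two oriented graphs on $V(X)\times\mathbb Z_r$. For $b\in\{0,1\}$, each arc $x\to x'$ gives the arcs $(x,s)\to(x',s+b)$ of $X_b$. Let $H$, $H_0$ and $H_1$ be the hypergraphs whose edges are the directed $r$-vertex paths of $X$, $X_0$ and $X_1$. Their degrees are at most $rd^{r-1}\le\Delta^\delta$.

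Every edge of $H_1$ meets $V(X)\times\{0\}$, so $\kappa(H_1)\le1/r$.

The hypergraph $H_0$ consists of $r$ copies of $H$. Suppose $U\subseteq V(X)$ contains no edge of $H$. Label each vertex of $U$ by the number of vertices on the longest directed path in $U$ that ends there. This splits $U$ into $r-1$ independent sets of $X$, each smaller than $\delta|X|$ by Fact 1. Hence $\kappa(H_0)\ge1-(r-1)\delta$.

The networks $\mathcal G(H_0)$ and $\mathcal G(H_1)$ have the same $N$ and $N_0$, and each projects $r$-to-one onto $\mathcal G(H)$. Take $X$ so large that $N\le|X|^2$. For $T\le c\log N$ with $c=c_0/(8r)$ and $X$ large, the girth of $X$ exceeds $2r(T+1)+1$. The covering maps $X_b\to X$ are then isomorphisms on balls of radius $r(T+1)$. So the projections of the networks are isomorphisms on labeled balls of radius $T+1$.

The distribution of $R_n$ under a $T$-round algorithm depends only on such a ball. Thus $\mathbb E\psi$ is the same in both networks. By (9) for $H_0$, this common value is at least $1-(r-1)/q-(r+5)\delta$. By (9) for $H_1$, the network $\mathcal G(H_1)$ has $\psi^*\le1/r+2\delta$. On that network, $\mathbb E\psi-\psi^*\ge\gamma-(r+7)\delta$.

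(b) Given $H$ as in Fact 3, choose a large $\Delta$, polynomial in the size of $H$, such that $H$ has degree at most $\Delta^\delta$. Then $\mathcal G(H)$ has polynomial size. Suppose $\ell(p)\le(\gamma-\varepsilon)\lambda$. If $\kappa(H)\le1/r+\delta$, then (6) and (9) give
$$\psi(p)\le1-\frac{r-1}q-\varepsilon+4\delta.$$
If $\kappa(H)\ge1-\delta$, then (9) gives $\psi(p)\ge1-(r-1)/q-7\delta$. For $\delta<\varepsilon/12$, evaluating $\psi(p)$ distinguishes the two cases. ∎

**Remark 1.** UGC enters only through Fact 3. Recent preprints prove NP-hardness of the corresponding approximation ratio for $r=2$ [21] and $r\ge4$ [22]. Our reduction needs the position of the gap as well as its ratio, so we retain the hypothesis.

**Remark 2.** The order $\log N$ in part (a) cannot be increased, by the standard clustering of [23]. Each user $m$ draws an exponential variable $\zeta_m$ of rate $\varepsilon/2$, capped at $(4/\varepsilon)\ln N$. User $n$ joins the cluster of the $m$ that maximizes $\zeta_m-\operatorname{dist}(n,m)$. Some cap is reached with probability at most $1/N$. Without caps, memorylessness shows that the two largest values at user $i$ differ by more than $2$ with probability at least $1-\varepsilon$, and then $i$ and all its neighbors join the same cluster. Call such a user interior.

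Each cluster chooses its targets by exhaustive search, minimizing its terms $c_n(a_n)$ plus the terms $\log(1+D_i(a))$ of its interior users. Then $C(a)$ exceeds $C^*$ by at most the terms of the other users. By (2), this gives $\mathbb E\ell\le\varepsilon\Lambda+O(1)$ in $O(\varepsilon^{-1}\log N)$ rounds, with no common coin.

### D. Algorithms Without a Common Coin

Theorem 1(b) attains exponent $1-1/M$ for equal rates without randomness. For unequal rates, the common coin is responsible for the entire gain over the trivial rule.

**Theorem 4.** *There are $c,c'>0$ such that the following holds for all large $\Delta$ and infinitely many $N$. For every algorithm with at most $c\log N$ rounds and no common coin, there is an $N$-user network of degree at most $\Delta$, with rates in $\{1,\Delta^{-c'}\}$, on which*
$$\mathbb E\ell\ge(1-\varepsilon)\log\Delta.$$

*Proof.* See Appendix C. ∎

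### E. Optimal Channel Allocations

In the *joint problem* of [1], both the sets $k_n$ and the probabilities $p_n$ are chosen to maximize $\Phi$. The next result shows that our lower bounds do not depend on being handed a poor allocation.

**Proposition 2.** *Let $K\ge2M$. Replace $Q$ by $K-M+1$ in Theorem 2, restrict (7) to palettes of the second kind, and allow rate $0$ in addition to the stated rates. Then Theorems 2–4 hold on networks whose given allocation is optimal for the joint problem. The bounds also apply to algorithms that may change the allocation.*

*Proof.* See Appendix D. ∎

## V. Numerical Examples

Table II evaluates the theorems. The first two columns of exponents allow a common coin. The middle one applies from a sufficiently large multiple of $\log\Delta/\log\log\Delta$ rounds up to $o(\log N)$ rounds. It also applies to polynomial time, assuming UGC and $\mathrm P\ne\mathrm{NP}$. These are asymptotic worst-case values, not simulation results.

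**TABLE II. Best Attainable Exponents**

| $(K,M)$ | $o(\log\Delta/\log\log\Delta)$ rounds, equal rates | $o(\log N)$ rounds, equal or arbitrary rates | $o(\log N)$ rounds, arbitrary rates, no common coin |
|---|---|---|---|
| $M=1$ or $M=K$ | $0$ | $0$ | $0$ |
| $(3,2)$ | $2/3$ | $1/6$ | $1$ |
| $(4,2)$ | $5/6$ | $1/3$ | $1$ |
| $(10,2)$ | $44/45$ | $43/90$ | $1$ |
| $(4,3)$ | $3/4$ | in $[1/4,\,2/3]$ | $1$ |
| $(30,3)$ | $4059/4060$ | in $[25/42,\,2/3]$ | $1$ |

## VI. Conclusion

The local rule for proportionally fair attempt probabilities has no counterpart for $2\le M<K$, even up to a factor $\Delta^{o(1)}$ in geometric-mean rate. For algorithms with a common coin and $o(\log N)$ rounds, we determined the best exponent for $M=2$ and in the limit of many channels, together with the number of rounds needed to reach it.

The exact exponent for $M\ge3$ and finite $K$ remains open. Our lower bounds use general interference graphs and make no claim about geometric ones.

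## VII. Appendix

### A. Proof of Lemma 3

Given values $\pi_e\ge0$ on constraints, the *load* of a variable $v$ is $L_v=\sum_{e\ni v}\pi_e/w_v$.

*Step 1: Packing.* For any set $E'$ of constraints, we compute values $\pi_e$, $e\in E'$, such that all loads are at most $1$ and every $e\in E'$ contains a variable of load at least $1/2$. The procedure is a simplified form of the one in [13].

Let $\alpha=\max(2,\lceil\sqrt{\log\Gamma}\rceil)$. Each $e\in E'$ starts active, with $\pi_e=0$ and bid $b_e=\min_{v\in e}w_v/(2\Gamma)$. In each iteration, every active $e$ does the following.

1. It adds $b_e$ to $\pi_e$.
2. It multiplies $b_e$ by $\alpha$ if, at every $v\in e$, the active bids total at most $w_v/(2\alpha)$.
3. It becomes inactive if some $v\in e$ has $L_v\ge1/2$.

By induction, the active bids at $v$ total at most $w_v/2$. A load stops growing once it reaches $1/2$, so it never exceeds $1$.

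A bid is multiplied at most $\log_\alpha\Gamma$ times. In every other iteration in which $e$ is active, some $v\in e$ gains load greater than $1/(2\alpha)$, and this can happen at most $f\alpha$ times. All constraints are therefore inactive after $\log_\alpha\Gamma+f\alpha=O(\log\Gamma/\log\log\Gamma)$ iterations.

*Step 2: Multiplicative weights.* Let $\eta=\varepsilon/5$, $P=\lceil f/\eta^2\rceil$ and $\omega_t=(1+\eta)^t$. Give each variable a length $g_v=1$, and write $g(e)=\sum_{v\in e}g_v$. In phase $t=1,\dots,P$, repeat the following $2f(P+1)+1$ times: run Step 1 afresh on $E'=\{e:g(e)<\omega_t\}$, and multiply each $g_v$ by $1+\eta L_v$. The total number of repetitions depends only on $f$ and $\varepsilon$.

A length grows only while it is below $\omega_P$, so always $g_v\le\omega_{P+1}$. Whenever $e\in E'$, the product of its lengths grows by a factor of at least $1+\eta/2\ge\sqrt{1+\eta}$. This happens at most $2f(P+1)$ times. Hence the lengths $g^{(t)}$ at the end of phase $t$ satisfy $g^{(t)}(e)\ge\omega_t$ for all $e$.

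*Step 3: Averaging.* Put $\tilde\xi_v=\sum_{t=1}^P(g_v^{(t)}-1)/\omega_t$. For every constraint $e$,
$$\sum_{v\in e}\tilde\xi_v\ge\sum_{t=1}^P\Big(1-\frac f{\omega_t}\Big)\ge P-\frac f\eta\ge(1-\eta)P.$$
So $\xi=\tilde\xi/((1-\eta)P)$ is feasible.

Let $\Pi_t$ be the sum of all values $\pi_e$ computed in phase $t$. Since $(1+\eta)^L\le1+\eta L$ for $L\in[0,1]$, the loads of a variable over all repetitions sum to at most $P+1$. Weak duality gives $\sum_t\Pi_t\le(P+1)\,\mathrm{OPT}$.

Let $\Psi_t=\sum_vw_v(g_v^{(t)}-1)$, with $\Psi_0=0$. One repetition increases $\sum_vw_vg_v$ by $\eta\sum_e\pi_eg(e)$. Hence $\Psi_t-\Psi_{t-1}\le\eta\omega_t\Pi_t$. Summation by parts gives
$$\frac\eta{1+\eta}\sum_{t=1}^P\frac{\Psi_t}{\omega_t}\le\sum_{t=1}^P\frac{\Psi_t-\Psi_{t-1}}{\omega_t}\le\eta(P+1)\,\mathrm{OPT}.$$
The weight of $\tilde\xi$ is $\sum_t\Psi_t/\omega_t$. So the weight of $\xi$ is at most $\frac{(1+\eta)^2}{1-\eta}\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

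### B. Proof of Theorem 2

Use the $(2,q)$-palette with $q=Q$. Let $T=\lfloor c\log\Delta/\log\log\Delta\rfloor$ with $c=\delta/2$. Take $Y$ from Fact 2 with $k=T+1$ and $\beta=\lceil(k+1)/\delta\rceil$. Take $X$ from Fact 1 with $|X|\ge4d^{2T+1}/\delta^2$.

Let $H$ be the graph on $V=V(Y)\times V(X)$ in which $(v,x)$ and $(v',x')$ are adjacent when $vv'$ is an edge of $Y$ and $xx'$ is an edge of $X$. Its degree is at most $d\beta^{T+2}\le\Delta^\delta$ for large $\Delta$. The set $Y_0\times V(X)$ is independent, so $\kappa(H)\le\delta$. By (9), $\psi^*\le3\delta$.

Run a $T$-round algorithm on $\mathcal G(H)$ and condition on the common coin. For $v\in V(Y)$, let $\nu_v$ be the fraction of $x$ with $(v,x)\in S$.

*Step 1: The fractions $\nu_v$ and $\nu_{v'}$ are close.* Whether $(v,x)\in S$ is determined by the part of the network built on the radius-$T$ ball around $(v,x)$ in $H$. Let $v\in Y_0$, and let $v'$ be its neighbor from Fact 2. The isomorphism in Fact 2, combined with the identity on $X$, maps this part to the corresponding part for $(v',x)$. Hence $\mathbb E\nu_v=\mathbb E\nu_{v'}$.

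The events $(v,x)\in S$ and $(v,x')\in S$ are independent when $\operatorname{dist}_X(x,x')>2T$. Thus $\operatorname{Var}\nu_v\le d^{2T+1}/|X|\le\delta^2/4$, and likewise for $v'$. It follows that $\mathbb E|\nu_v-\nu_{v'}|\le\delta$.

*Step 2: The set $S$ contains many edges.* Take a maximal matching between the vertices of $S$ with first coordinate $v$ and those with first coordinate $v'$. By Fact 1, fewer than $\delta|X|$ vertices remain unmatched on one of the two sides. The matching therefore has at least $(\min(\nu_v,\nu_{v'})-\delta)|X|$ edges.

Since $Y_0$ is independent, different $v\in Y_0$ give different edges. At most $\delta|V|$ vertices lie outside $Y_0\times V(X)$, so
$$\frac{|S|-e(S)}{|V|}\le2\delta+\frac1{|Y|}\sum_{v\in Y_0}|\nu_v-\nu_{v'}|.$$
The right side has expectation at most $3\delta$. By (8), $\mathbb E\psi-\psi^*\ge1-1/q-12\delta$ for every value of the common coin. ∎

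### C. Proof of Theorem 4

Take $X$ from Fact 1. Put
$$L=\lceil Kd/\delta\rceil,\qquad B=\lceil\Delta^{1-4\delta}\rceil,\qquad A=LB,\qquad\rho=\Delta^{-2L}.$$
For each $x\in V(X)$, create a vertex group of $A$ users on channels $\{1,\dots,M\}$ and an edge group of $B$ users on channels $\{2,\dots,M+1\}$. The edge group of $x$ is completely joined to the vertex groups of the $d$ neighbors of $x$. Here $N_0=A|X|$ and $N\le(1+\delta)N_0$, and the degrees are at most $dA<\Delta$.

Order the edge groups. In network $t$, for $0\le t\le|X|$, the first $t$ edge groups are *weak*: they have rate $\rho$ on channel $M+1$. All other rates are $1$. Write $\bar t=t/|X|$.

*Step 1: The optimum.* If all users target channels of rate $1$, then $C(a)\le N\lambda$. If instead all edge users target channel $M+1$, then all vertex users have $D_i(a)=0$, and
$$C(a)\le2LBt\lambda+\delta N_0\lambda=(2\bar t+\delta)N_0\lambda.$$
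By Lemma 1,
$$\psi^*\le\min(1,2\bar t)+2\delta.\tag{10}$$

*Step 2: The cost of an arbitrary output.* Call a vertex group loud if its mean attempt probability is at least $2\lambda/B$, and let $\nu$ be the fraction of loud vertex groups. As in Lemma 4, every other vertex group contributes at most $A\log M-(1-5\delta)A\lambda$ to $\Phi$.

A loud group is silent with probability at most $2^{-2A\lambda/B}=\rho$. A weak group adjacent to it therefore has rates at most $M\rho$, and contributes at most $B\log M-2A\lambda$. If $\nu\ge\delta$, then by Fact 1 fewer than $\delta|X|$ edge groups have no loud neighbor. Hence
$$\psi(p)\ge1-\nu-6\delta+2(\bar t-\delta)_+\mathbf 1[\nu\ge\delta].\tag{11}$$

*Step 3: Interpolation.* Take $X$ so large that $N\le|X|^2$, and let $T\le c\log N$ with $c=1/(8\log d)$. Then $d^{2T+1}\le\delta^3|X|$ for large $X$. Let $\mu_t$ be the expectation of $\nu$ in network $t$.

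Making one more group weak affects at most $d^{T+1}$ vertex groups, so $|\mu_{t+1}-\mu_t|\le\delta$. Because there is no common coin, groups at distance more than $2T$ in $X$ have independent outputs. Hence $\operatorname{Var}\nu\le\delta^3$. If $\mu_t\ge2\delta$, Chebyshev's inequality gives $\Pr(\nu<\delta)\le\delta$, and (11) yields
$$\mathbb E\psi\ge1-\mu_t+2\bar t-10\delta.\tag{12}$$
There are three cases.

- If $\mu_0\le3\delta$, then (10) and (11) give $\mathbb E\psi-\psi^*\ge1-11\delta$ in network $0$.
- If $\mu_{|X|}\ge2\delta$, then (10) and (12) give $\mathbb E\psi-\psi^*\ge1-12\delta$ in network $|X|$.
- Otherwise some $t$ has $2\delta\le\mu_t\le3\delta$. Then (10) and (12) give $\mathbb E\psi-\psi^*\ge1-15\delta$ in network $t$.

The theorem follows from (6), with $c'=2L$. ∎

### D. Proof of Proposition 2

Fix a set $Z$ of $M-1$ channels, and call the other $K-M+1\ge M+1$ channels *primary*. All rates not specified below are $0$.

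*Step 1: The modified networks.* Each vertex group has a channel set $\{k\}\cup Z$, with rate $1$ on $Z$. In $\mathcal G(H)$, an edge group whose colors have primary channels $k^1,\dots,k^r$ receives a fixed set of $M$ primary channels containing these, with rate $1$ on $k^1,\dots,k^r$.

In Appendix C, all vertex groups use the same primary channel $k^1$. The edge groups receive $M$ primary channels including $k^1$ and a second channel $k^2$. Their rate is $1$ on $k^1$. On $k^2$, which takes the role of channel $M+1$, it is $\rho$ for weak groups and $1$ for the others.

Let $G$ be the following bound on the degree of a vertex user: $G=\lceil q^r\Delta^\delta\rceil B$ in $\mathcal G(H)$, and $G=dB$ in Appendix C. For each vertex group $\{k\}\cup Z$ and each primary channel $k'\ne k$, add $G$ *guards*, adjacent exactly to the users of that group. These guards have rate $1$ on $k'$, and they receive a fixed set of $M$ primary channels that contains $k'$ but not $k$.

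*Step 2: The bounds are preserved.* There are at most $(K-M)G$ guards per vertex group. So $N\le(1+\delta)N_0$ still holds, and the degrees remain below $\Delta$.

The proofs of (8) and (11) use only $R_n\le Mp_n$ and the fact that each positive-rate channel of a penalized edge group is either used by a loud group or has rate $\rho$. Both remain true. The upper bounds in (9) and (10) hold with the same targets for edge users, if vertex users target a channel of $Z$ and guards target their rate-$1$ channel. Guards share no channel with their neighbors, so they add nothing to any $D_i(a)$.

Guards are attached in the same way to all groups of a given color, and each is adjacent to a single group. The isomorphism and independence arguments are therefore unchanged.

*Step 3: The given allocation is optimal.* Take any allocation and any $p$ with finite $\Phi$. Keeping $p$ fixed, move the users to their given channel sets one at a time. The mover's own rate does not decrease, because its given set contains all its channels of positive rate.

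Move the edge users and guards first. Their given sets avoid $Z$, and their neighbors have positive rates only on $Z$. So no rate decreases.

Now take a vertex user $i$ that is not on its given set $\{k\}\cup Z$. It occupies a primary channel $k'\ne k$. The rate of each of its $G$ guards for $k'$ contains the factor $1-p_i$, so $p_i<1$. Moving $i$ raises each of these $G$ log-rates by $-\log(1-p_i)$. It lowers the log-rate of at most $G$ edge users, each by at most the same amount, and it harms no guard. Thus $\Phi$ does not decrease.

Hence, for every $p$, the given allocation is at least as good as any other. It is optimal for the joint problem, and an algorithm gains nothing by changing it. ∎
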